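# Preconditioning SVRG and Katyusha X at No Proximal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Preconditioning lowers the gradient complexity of stochastic variance reduction methods, but it turns every proximal step into an optimization problem. Liu, Feng and Yin solve each such problem inexactly, with about $\sqrt{\kappa(M)}$ Euclidean proximal calls for a preconditioner $M$. We show that, up to logarithmic factors, there is no trade-off between gradients and proximal calls. Suppose that the Hessian of the smooth part lies between two known matrices $A$ and $B$, and let
$$P=\min_k\Big\{k+\sqrt{\lambda_{k+1}(B)/\lambda_{d-k}(A)}\Big\}.$$
For every $M$, our method has the gradient complexity of exactly preconditioned Katyusha X and makes only $\tilde O(P)$ proximal calls in the entire run. This bound involves neither $M$ nor the number of components. Conversely, every randomized method needs $\Omega(P)$ calls, even with unlimited gradients. Our method runs in polynomial time and solves no preconditioned subproblem. It uses one cutting-plane model to imitate a whole sequence of preconditioned proximal steps on average.

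## 1. Introduction

Many regularized learning problems ask to minimize
$$F(x)=f(x)+\psi(x)=\frac1n\sum_{i=1}^nf_i(x)+\psi(x),\qquad x\in\mathbb R^d.\tag{1.1}$$
Here $f$ is strongly convex, the $f_i$ are smooth but possibly nonconvex, and the convex regularizer $\psi$ is accessed through its Euclidean proximal mapping.

Under the norm of a well-chosen matrix $M$, the condition number $\kappa$ of the finite sum can be small. Few gradients then suffice, provided that one can evaluate the proximal mapping of $\psi$ in the same norm. That mapping is rarely available. We ask how many Euclidean proximal calls are needed to obtain the gradient savings.

### 1.1 Related Work

SVRG [1] and its accelerated versions are standard methods for (1.1). Per digit of accuracy, Katyusha [2] uses $O(n+\sqrt{n\kappa})$ component gradients when the $f_i$ are convex, and Katyusha X [3] uses $O(n+n^{3/4}\sqrt\kappa)$ when they are not. In high dimension these rates match the lower bounds of [4] and, for linear-span methods, [5]. Both assume exact proximal steps in the norm that defines $\kappa$.

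Our starting point is the work of Liu, Feng and Yin [6], who remove this assumption. They run $\tilde O(\sqrt{\kappa(M)})$ iterations of restarted FISTA at every stochastic step. Cheaper subproblem solvers exist for low-rank modifications of simple metrics [7, 8]. In all these analyses, the cost of one subproblem multiplies the number of outer steps.

Gradient sliding [9] and ProxSkip [10] decouple the costs of two oracles, with bounds expressed through scalar constants. Conjugate gradient methods can exploit outlying eigenvalues [11], but their theory concerns quadratic objectives.

Cutting planes also handle a few ill-conditioned directions. Dong et al. [12] reuse cuts throughout a run for decomposable objectives. For saddle-point problems with an $m$-dimensional block, Fomin and Gasnikov [13] reduce the nested cost $m\sqrt\kappa$ to $m+\sqrt{m\kappa}$. Obozov and Gasnikov [14] interpolate optimally between acceleration and cutting planes for a single oracle. We borrow their combination of a regularized volumetric barrier [15, 16] with a logarithmic barrier normalized at insertion, and their blockwise estimate of the determinant at a comparison point.

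### 1.2 Our Contributions

1. We attain the gradient complexities of [2, 3] under any preconditioner with $\tilde O(P)$ proximal calls in total (Theorem 2). Outlying eigenvalues cost an additive term that is not multiplied by the number of outer steps.
2. We prove that $\Omega(P)$ calls are necessary for every pair $A,B$, even when $f$ is known (Theorem 3).
3. Our main tool is an online procedure that imitates the reflected resolvent of a monotone operator in an arbitrary metric (Theorem 1). Its answers need not be accurate individually, and it may answer many more requests than it makes oracle calls.

## 2. Preliminaries and Assumptions

Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_d$. We write $\|x\|_M^2=x^TMx$, $\kappa(M)=\lambda_1(M)/\lambda_d(M)$, and
$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$
A *proximal call* returns $\mathrm{prox}_{\gamma\psi}(v)=\arg\min_x\{\psi(x)+\frac1{2\gamma}\|x-v\|^2\}$ for any chosen $v$ and $\gamma>0$.

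**Assumption 1.** The matrices $M\succ0$ and $B\succeq A\succ0$ and the numbers $L\ge\sigma>0$ are known, and for all $x,y$:

1. $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|_{M^{-1}}^2\le L^2\|x-y\|_M^2$ and $D_f(x,y)\ge\frac\sigma2\|x-y\|_M^2$.
2. $\frac12\|x-y\|_A^2\le D_f(x,y)\le\frac12\|x-y\|_B^2$.
3. $\psi$ is proper, closed and convex.

We set $\kappa=L/\sigma$. In the *convex case*, each $f_i$ is also convex and $L$-smooth under $\|\cdot\|_M$. Item 2 is no restriction, since $A=\sigma M$ and $B=LM$ are always admissible.

**Definition 1.** Let $\chi_k=\lambda_{k+1}(B)/\lambda_{d-k}(A)$ for $0\le k<d$, and let $\chi_d=0$. Put
$$\chi=\chi_0,\qquad P=\min_{0\le k\le d}\{k+\sqrt{\chi_k}\}.$$

Thus $1\le P\le\min\{d,\sqrt\chi\}$. The notation $\tilde O$ hides powers of $\ln(e\chi/\varepsilon)$, where $\varepsilon$ is the relative accuracy.

Let $x^*$ minimize $F$, let $F^*=F(x^*)$, and put $g^*=-\nabla f(x^*)\in\partial\psi(x^*)$. We measure progress by
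$$\phi(x)=D_f(x,x^*)\le F(x)-F^*.$$

We use two standard facts. First, if $h$ is convex and $D_h(x,y)\le\frac12\|x-y\|_B^2$ for all $x,y$, then [17, Theorem 2.1.5]
$$\|\nabla h(x)-\nabla h(y)\|_{B^{-1}}^2\le2D_h(x,y).\tag{2.1}$$
Second, let $\lambda=\lambda_1(B)$ and $\mathrm{PG}(x)=\mathrm{prox}_{\psi/\lambda}(x-\nabla f(x)/\lambda)$. For all $v$ [18, Lemma 2.3],
$$F(\mathrm{PG}(x))\le F(v)+\tfrac\lambda2\big(\|x-v\|^2-\|\mathrm{PG}(x)-v\|^2\big).\tag{2.2}$$

**Definition 2.** For pairs $p=(x,g)$ and $p'=(x',g')$ in $\mathbb R^{2d}$, let
$$q(p)=\langle x,g\rangle,\qquad[p,p']=\langle x,g'\rangle+\langle x',g\rangle .$$
A set $\mathcal G$ of pairs is *monotone* if $q(p-p')\ge0$ for all $p,p'\in\mathcal G$. A *resolvent call* with step $\gamma$ maps $(x,g)$ to a pair $\mathrm{Res}(x,g)=(x^+,g^+)\in\mathcal G$ with $x^++\gamma g^+=x+\gamma g$.

For a translated and rescaled graph of $\partial\psi$, a resolvent call is one proximal call. Given $G\succ0$, we use the coordinates $w(p)=x+G^{-1}g$ and $r(p)=x-G^{-1}g$, in which
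$$4q(p)=\|w(p)\|_G^2-\|r(p)\|_G^2.\tag{2.3}$$
On a monotone set, the map $w\mapsto r$ is therefore nonexpansive. For the graph of $\partial\psi$, it is twice the $G$-preconditioned proximal mapping minus the identity.

## 3. Proposed Algorithms

The method has two parts, which exchange vectors as in Peaceman–Rachford splitting [19].

1. An accelerated SVRG runs with $\partial\psi$ replaced by an affine map. After each block of steps it sends a request $w_j$.
2. A cutting-plane procedure returns an answer $r_j$, which defines the next affine map.

The first part combines the gradient estimators of [1, 2] with an inner loop of sliding type [9]. Let $C_0\ge1$ be an absolute constant, fixed in Appendix C. Let $J$, $T$ and $m$ be, in this order, the least numbers in $\{1,2,4,\dots\}$ such that
$$J\ge C_0\sqrt\kappa,\qquad\Lambda:=\frac{C_0^2\kappa}{T^2}\le\frac{\sqrt n}2,\qquad m\ge2\max\{1,\Lambda\}.$$
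In the convex case, replace $\sqrt n/2$ by $n/2$. Since $J\le2T\sqrt\Lambda\le Tm$, the number $J$ divides $Tm$. Put
$$a=\frac{C_0}{\sigma T},\qquad b=\Big\lceil\frac nm\Big\rceil,\qquad\eta=\frac{C_0}{\sigma J},\qquad G=\frac M\eta .$$

**Algorithm 1.** *Input:* $x^0\in\operatorname{dom}\psi$, $\varepsilon\in(0,1)$, and an integer $0\le k\le\min\{d,\sqrt\chi\}$.

1. Set $x\leftarrow\mathrm{PG}(x^0)$ and $\Delta\leftarrow2\chi\lambda_1(B)\|x-x^0\|^2$. If $\Delta=0$, return $x$.
2. Repeat $\lceil\log_2(4\chi^2/\varepsilon)\rceil$ times: $x\leftarrow\mathrm{Stage}(x,\Delta)$, then $\Delta\leftarrow\Delta/2$.
3. Return $\hat x=\mathrm{PG}(x)$.

**Algorithm 2: $\mathrm{Stage}(x_0,\Delta)$.**

1. Set $g_0=-\nabla f(x_0)$ and $\alpha=\sqrt{\Delta/C_0}$. Start Procedure 1 with inputs $(A/C_0,\,C_0B,\,G,\,J,\,k)$ on the set
$$\mathcal G=\{(x-x_0,\ g-g_0)/\alpha:\ g\in\partial\psi(x)\}.$$
2. Set $x\leftarrow x_0$, $z_0\leftarrow x_0$, $\Gamma\leftarrow1/\sigma$, $j\leftarrow1$ and $r_0=0$.
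3. Repeat the following epoch $T$ times, then return $x$.
   - Define $y(z)=(\Gamma x+az)/(\Gamma+a)$. Set $\tilde y=y(z_0)$, or $\tilde y=x$ in the convex case. Compute $\nabla f(\tilde y)$.
   - For $l=1,\dots,m$:
     - Let $\tilde\nabla_l$ be the average of $\nabla f(\tilde y)+\nabla f_i(y(z_{l-1}))-\nabla f_i(\tilde y)$ over $b$ independent uniform indices $i$.
     - With $h_l=g_0+G(z_l-x_0-\alpha r_{j-1})$, solve for $z_l$ in
$$aM^{-1}(\tilde\nabla_l+h_l)+(z_l-z_0)+(m+l-1)(z_l-z_{l-1})=0.\tag{3.1}$$
     - If this is step number $jTm/J$ of the stage, let $\bar z$ be the average of the last $Tm/J$ iterates. Send $w_j=2(\bar z-x_0)/\alpha-r_{j-1}$ to Procedure 1, receive $r_j$, and increase $j$ by one.
   - Set $x\leftarrow y(\frac1m\sum_{l=1}^mz_l)$, $z_0\leftarrow z_m$ and $\Gamma\leftarrow\Gamma+a$.

Since $G$ is a multiple of $M$, equation (3.1) is solved with one product by $M^{-1}$.

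We now describe the second part. A known pair $p^+\in\mathcal G$ constrains an unknown pair $p\in\mathcal G$ by $q(p)\ge[p^+,p]-q(p^+)$. Following Fitzpatrick [20], we make this constraint linear by treating $q(p)$ as an extra variable $c$.

The procedure works with points $u=(p,c)\in\mathbb R^{2d+1}$. It stores a center $\bar u=(\bar p,\bar c)$, an anchor $\hat p$, an affine function $\ell$, and affine slacks $s_i(u)$ with gradients $\nu_i$ and initial values $s_i^0$. Where all slacks are positive, define
$$H(u)=H_0+\sum_i\frac{\nu_i\nu_i^T}{s_i(u)^2},\qquad H_0=\operatorname{diag}(\Omega,\tau^{-2}),$$
$$\Phi(u)=\|p\|_\Omega^2-\tfrac12\|p-\hat p\|_\Omega^2+\frac{c^2}{2\tau^2}+\ell(u)+\frac12\ln\frac{\det H(u)}{\det H_0}-\beta\sum_i\ln\frac{s_i(u)}{s_i^0}.$$

**Procedure 1.** *Input:* $(A,B,G,J,k)$ with $B\succeq A\succ0$, $G\succ0$ and $k\le\min\{d,\sqrt\chi\}$. Here $\chi$ and $\chi_k$ refer to the input matrices.

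*Initialization.* Use the step $\gamma=(\lambda_{k+1}(B)\lambda_{d-k}(A))^{-1/2}$, or $\gamma=1/\lambda_1(B)$ if $k=d$. Set
$$K=\sqrt{\chi_k}+(k+1)\ln(e\chi),\quad\omega=\min\{1,K/J\},\quad\beta=\tfrac1{100},\quad\theta=\beta^2\sqrt\omega,\quad\xi=\beta^2\theta,$$
$$\Omega=K\operatorname{diag}\big(A+G/J,\ B^{-1}+G^{-1}/J\big),\qquad\tau=1+\sqrt{2\chi\,|q(\mathrm{Res}(0))|}.$$
Start with $\bar u=0$, $\hat p=0$, $\ell=0$ and no slacks.

*On request $w_j$.* Set $\mu\leftarrow K/J$ and $r_j\leftarrow0$. While $\mu>0$, perform an *iteration*: apply the first applicable rule below, then recenter. Finally return $r_j$. Here $H$ stands for the current $H(\bar u)$.

- **Cut**, if $\bar c\le q(\bar p)+1$. Compute $p^+=\mathrm{Res}(\bar p)$, and let $\nu$ be the gradient of $(p,c)\mapsto c-[p^+,p]$. Add the slack $s(u)=s^0+\langle\nu,u-\bar u\rangle$ with $s^0=\|\nu\|_{H^{-1}}/\beta$.
- **Drag**, if $\|\bar p-\hat p\|_\Omega>1$. Move $\hat p$ straight toward $\bar p$ by $\beta^2$ in the norm $\|\cdot\|_\Omega$.
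- **Advance**, otherwise. Let $\tilde p$ be the pair with $w(\tilde p)=w_j$ and $r(\tilde p)=r(\bar p)$. Form the affine function
$$\ell'(p,c)=c-[\tilde p,p]+q(\tilde p)=c-q(p)+q(p-\tilde p).\tag{3.2}$$
With $\delta=\min\{\mu,\ \theta/\|\nabla\ell'\|_{H^{-1}}\}$, set $\ell\leftarrow\ell+\delta\ell'$, $r_j\leftarrow r_j+\frac{\delta J}Kr(\bar p)$ and $\mu\leftarrow\mu-\delta$.

*Recentering.* While $\lambda:=\|\nabla\Phi(\bar u)\|_{H^{-1}}>\xi$, set $\bar u\leftarrow\bar u-\frac\xi{8\lambda}H^{-1}\nabla\Phi(\bar u)$.

**Remark 1.** The anchor term of $\Phi$ has a negative sign, so every drag raises the potential. This lets us bound the length of the path through the cut centers. Cuts made along a short path are nearly linearly dependent, which keeps the determinant small at the solution.

## 4. Main Theory

All proofs are in the appendices. The first result says that Procedure 1 is nonexpansive on average, up to a bounded error. Any surplus in this inequality pays for its oracle calls.

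**Theorem 1.** There are absolute constants $c_1,C_1>0$ with the following property. Let $\mathcal G$ be a monotone set with a resolvent oracle, and let the requests $w_1,\dots,w_J$ be arbitrary, possibly depending on earlier answers. Then Procedure 1 answers every request. Suppose it makes $Q$ cuts, and $I$ iterations and recentering steps in total. For every $p^*\in\mathcal G$ with $q(p^*)\le0$,
$$c_1\Big(\frac QK+\frac I{K+J}\Big)\le\mathcal D+C_1\Big(1+\frac{\|p^*\|_\Omega^2}K\Big),\tag{4.1}$$
where
$$\mathcal D=\frac1{4J}\sum_{j=1}^J\Big(\|w_j-w(p^*)\|_G^2-\|r_j-r(p^*)\|_G^2\Big).$$

The stochastic part supplies the opposite inequality. Let $\mathcal S$ be the sum of $\frac am\langle z_l-x^*,h_l-g^*\rangle$ over all $Tm$ steps of a stage. Exact proximal steps would make every term nonnegative.

**Lemma 1.** Under Assumption 1, the output $x_+$ of $\mathrm{Stage}(x_0,\Delta)$ satisfies
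$$\mathbb E\big[C_0\phi(x_+)+\sigma\mathcal S\big]\le3\phi(x_0).$$

Combining the two inequalities bounds the error and the number of cuts together.

**Theorem 2 (main result).** Under Assumption 1, Algorithm 1 returns $\hat x$ with $\mathbb E[F(\hat x)-F^*]\le\varepsilon(F(x^0)-F^*)$. Moreover:

1. It evaluates
$$O\Big((n+n^{3/4}\sqrt\kappa)\ln\frac{e\chi}\varepsilon\Big)$$
component gradients. In the convex case, $n^{3/4}\sqrt\kappa$ is replaced by $\sqrt{n\kappa}$.
2. Its expected number of proximal calls is
$$O\Big(\big(k\ln(e\chi)+\sqrt{\chi_k}\big)\ln\frac{e\chi}\varepsilon\Big).$$
This is $\tilde O(P)$ when $k$ attains the minimum in Definition 1.
3. For that $k$, with probability at least $9/10$, the arithmetic other than evaluating the oracles and summing gradients is
$$O(d^3)+\tilde O\big(\kappa d^2+(P+\sqrt\kappa)(d^2+P^3)\big).$$

Spending more gradients cannot reduce the proximal count by more than logarithmic factors.

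**Theorem 3.** Let $B\succeq A\succ0$ and $\varepsilon\le1/\chi$. There is a quadratic $f$ with $A\preceq\nabla^2f\preceq B$ for which the following holds. Suppose a randomized algorithm knows $f$ and, for every indicator $\psi$ of a subspace, returns $\hat x$ with $F(\hat x)-F^*\le\varepsilon(F(0)-F^*)$ with probability at least $2/3$. Then on some such $\psi$ it makes at least $P/612-1$ proximal calls in expectation.

With $f_i=f$, these instances satisfy Assumption 1 whenever $\sigma M\preceq A$ and $B\preceq LM$.

## 5. Examples

### 5.1 Lasso and Logistic Regression

Let $X$ be the data matrix and let $\mu$ be the ridge parameter. For Lasso we may take $A=B=X^TX/n+\mu I$. For logistic regression we may take $A=\mu I$ and $B=X^TX/(4n)+\mu I$, which gives
$$P\le k+\sqrt{1+\lambda_{k+1}(X^TX)/(4n\mu)}\qquad(0\le k<d).$$
In both problems, the same proximal bound holds for dense and for diagonal preconditioners, such as those considered in [6].

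### 5.2 Structured Preconditioners

Take $A=\sigma M$ and $B=LM$. If $M$ is a multiple of the identity plus a matrix of rank $k$, then $P\le k+\sqrt\kappa$. Solving $\sqrt\kappa$ subproblems separately by $k$-dimensional cutting planes gives the product $\tilde O(k\sqrt\kappa)$.

If instead $\lambda_i(M)=i^{-2}$ and $\kappa\le d^2$, then $\sqrt{\chi_k}=\sqrt\kappa\,(d-k)/(k+1)$, so $P=\Theta(\kappa^{1/4}\sqrt d)$. The table compares the resulting bounds without logarithms. It charges the nested methods for only $\sqrt\kappa$ outer steps.

| Method | Proximal calls |
|---|---|
| Restarted FISTA for each subproblem, as in [6] | $\kappa^{1/2}d$ |
| A worst-case optimal solver for each subproblem | $\kappa^{1/2}d^{1/2}$ |
| Algorithm 1, and the lower bound | $\kappa^{1/4}d^{1/2}$ |

## 6. Conclusions and Future Work

The gradient complexity of any fixed preconditioner can be attained together with the optimal number of Euclidean proximal calls, up to logarithmic factors. The result is theoretical: our constants are very large, the method factors its input matrices, and we report no experiments.

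Three questions remain. (a) What are the exact logarithmic factors? (b) Is there a practical long-step version of Procedure 1? (c) What is the optimal cost when $M$ is available only through matrix-vector products?

## References

1. R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.
2. Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. STOC, 2017.
3. Z. Allen-Zhu. Katyusha X: practical momentum method for stochastic sum-of-nonconvex optimization. ICML, 2018.
4. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
5. D. Zhou, Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. ICML, 2019.
6. Y. Liu, F. Feng, W. Yin. Acceleration of SVRG and Katyusha X by inexact preconditioning. ICML, 2019.
7. S. Becker, J. Fadili, P. Ochs. On quasi-Newton forward-backward splitting: proximal calculus and convergence. SIAM J. Optim., 2019.
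8. X. Li, Y. Yuan. A decomposed bilevel search for variable-metric proximal gradient methods. arXiv:2608.25557, 2026.
9. G. Lan. Gradient sliding for composite optimization. Math. Program., 2016.
10. K. Mishchenko, G. Malinovsky, S. Stich, P. Richtárik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! ICML, 2022.
11. O. Axelsson, G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. Numer. Math., 1986.
12. S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. NeurIPS, 2022.
13. I. Fomin, A. Gasnikov. Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441, 2026.
14. M. Obozov, A. Gasnikov. Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288, 2026.
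15. P. Vaidya. A new algorithm for minimizing convex functions over convex sets. Math. Program., 1996.
16. Y. T. Lee, A. Sidford, S. C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. FOCS, 2015.
17. Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.
18. A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci., 2009.
19. P.-L. Lions, B. Mercier. Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal., 1979.
20. S. Fitzpatrick. Representing monotone operators by convex functions. Proc. Centre Math. Anal. Austral. Nat. Univ., 1988.
21. M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.
22. R. Muirhead. *Aspects of Multivariate Statistical Theory.* Wiley, 1982.

## A. Proof of Theorem 1

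We bound $\Phi(\bar u)$ from below by the work done, and from above by its value at a comparison point. The letter $C$ denotes absolute constants.

### A.1 Recentering

**Lemma 2.** Let $H=H(u)$ and $\lambda=\|\nabla\Phi(u)\|_{H^{-1}}$.

1. $\Phi$ is convex. If $\|v-u\|_H\le\frac14$, then all slacks are positive at $v$, and
$$\tfrac12H\preceq H(v)\preceq2H,\qquad\tfrac\beta2H\preceq\nabla^2\Phi(v)\preceq8H.$$
2. If $\lambda<\beta/16$, then $\Phi\ge\Phi(u)-\lambda^2/\beta$ everywhere. Recentering from $u$ takes at most $16\lambda^2/(\beta\xi^2)$ steps and ends at a point $u'$ with $\|u'-u\|_H\le4\lambda/\beta<\frac14$.

*Proof.* Let $Y$ have rows $\nu_i^T/s_i(u)$, let $\Pi=YH^{-1}Y^T$, and let $\Pi_0$ be the diagonal part of $\Pi$. Differentiating twice, as in [15, 16], gives
$$\nabla^2\tfrac12\ln\det H(u)=Y^T(3\Pi_0-2\,\Pi\circ\Pi)Y,$$
where $\circ$ is the entrywise product. Since $0\preceq\Pi\preceq I$, the Schur product theorem gives $0\preceq\Pi\circ\Pi\preceq\Pi_0\preceq I$. The quadratic terms of $\Phi$ have Hessian $H_0$, and the last term has Hessian $\beta Y^TY$. Hence $\beta H\preceq\nabla^2\Phi(u)\preceq4H$. If $\|v-u\|_H\le\frac14$, every ratio $s_i(v)/s_i(u)$ lies in $[\frac34,\frac54]$. This proves item 1.

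For $t=\|v-u\|_H\le\frac14$, item 1 gives
$$\Phi(v)\ge\Phi(u)-\lambda t+\beta t^2/4.\tag{A.1}$$
The right side exceeds $\Phi(u)$ when $4\lambda/\beta<t\le\frac14$. By convexity, the set $\{\Phi\le\Phi(u)\}$ lies within distance $4\lambda/\beta$ of $u$. Minimizing (A.1) over $t$ gives the lower bound on $\Phi$.

A recentering step has local length $\xi/8$. By item 1, it lowers $\Phi$ by at least $\xi^2/8-4(\xi/8)^2=\xi^2/16$. The remaining claims follow. ∎

### A.2 Growth of the Potential

Initially $\Phi(\bar u)=0$ and $\nabla\Phi(\bar u)=0$, so every iteration starts with $\|\nabla\Phi(\bar u)\|_{H^{-1}}\le\xi$. Call the change of $\Phi(\bar u)$ over an iteration its *gain*.

**Cuts.** A cut adds the function
$$\tfrac12\ln\Big(1+\frac{\nu^TH(u)^{-1}\nu}{s(u)^2}\Big)-\beta\ln\frac{s(u)}{s^0},$$
where $H(u)$ is the old matrix. Its value at $\bar u$ is $\frac12\ln(1+\beta^2)$.

Take a direction of unit $H$-norm at $\bar u$. The derivative of $H(u)$ lies between $-2H$ and $2H$, so that of $\ln\nu^TH(u)^{-1}\nu$ is at most $2$ in absolute value. That of $\ln s$ is at most $\beta$ in absolute value. The added gradient therefore has dual norm at most $\frac{\beta^2}2(2+2\beta)+\beta^2\le3\beta^2$.

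The cut only increases $H$, so Lemma 2 applies with $\lambda\le4\beta^2$. The gain is at least $\frac12\ln(1+\beta^2)-16\beta^3\ge0.3\beta^2$.

**Drags.** A drag raises $\Phi(\bar u)$ by at least $\beta^2-\beta^4/2$, and it adds a gradient of dual norm at most $\beta^2$. Lemma 2 applies with $\lambda\le2\beta^2$. The gain is again at least $0.3\beta^2$.

**Advances.** By (2.3), $q(\bar p-\tilde p)\ge0$. The cut rule did not apply, so (3.2) gives $\ell'(\bar u)>0$. Lemma 2 applies with $\lambda\le2\theta$. Hence the gain is at least $-4\beta^3\omega$, and the new center $u'=(p',c')$ satisfies
$$t:=\|u'-\bar u\|_H\le8\beta\sqrt\omega.$$

Call an advance *regular* if it does not finish a request and is followed by a drag or an advance. For a regular advance, $c'>q(p')+1$. Also
$$q(p'-\tilde p)\ge-\tfrac14\|r(p'-\bar p)\|_G^2\ge-\frac J{2K}\|p'-\bar p\|_\Omega^2\ge-32\beta^2.$$
Thus $\ell'(u')\ge0$.

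A regular advance also has $\delta\|\nabla\ell'\|_{H^{-1}}=\theta$. In the dual norm at $\bar u$, the gradient of the new potential is then at least $\theta-\xi$ at $\bar u$ and at most $2\xi$ at $u'$. Lemma 2 gives $8t\ge\theta-3\xi$, so $t\ge\theta/10$ and $\xi\le\beta t/8$. Applying (A.1) to the old potential, the gain is at least
$$-\xi t+\beta t^2/4+\delta\ell'(u')\ge\beta t^2/8\ge\beta^7\omega.$$

**Totals.** Stop after any iteration. Suppose there have been $Q$ cuts, $R$ drags and $N$ regular advances. Every other advance finishes a request, precedes a cut, or is the last iteration. There are at most $J+Q+1$ of these. Since $\omega J\le K$,
$$\Phi(\bar u)\ge\tfrac{\beta^2}4(Q+R)+\beta^7\omega N-K-1.\tag{A.2}$$
By Lemma 2, recentering takes $O(1/\omega)$ steps after a cut or drag, and $O(1)$ steps after an advance. Therefore
$$I\le C\big((Q+R)/\omega+N+J\big).\tag{A.3}$$

Let $p_i$ be the value of $\bar p$ at which cut $i$ is made, and let $p_0=0$. We claim that
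$$\sum_{i=1}^Q\|p_i-p_{i-1}\|_\Omega\le Z:=4Q+R.\tag{A.4}$$
Each iteration moves $\bar p$ by at most $1$. Suppose $R_i$ drags occur between $p_{i-1}$ and $p_i$. If no advance occurs there, the displacement is at most $1+R_i$. Otherwise, $\bar p$ is within $1$ of the anchor at the start of both the first and the last advance. Between these two moments the anchor moves by at most $1$ per drag. Adding the moves before and after gives a displacement of at most $4+R_i$. This proves (A.4).

### A.3 The Comparison Point

Let $W$ be the orthogonal complement of the $k$ bottom eigenvectors of $A$ and the $k$ top eigenvectors of $B$. It has codimension at most $2k$.

Call $e=(x,-x/\gamma)$ a *residual*, and call $\pi=-q(e)=\|x\|^2/\gamma$ its *depth*. Every difference $\mathrm{Res}(p)-p$ is a residual. For any pair $p$, any residual $e$ and any $v=(v_1,v_2)$ with $\|v\|_\Omega\le1$, we claim that
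$$|[p,v]|\le\|p\|_\Omega,\qquad[e,v]^2\le2\pi\qquad\text{if }v\in W\times W,\tag{A.5}$$
$$|[p,v]|\le\chi\|p\|_\Omega,\qquad[e,v]^2\le2\chi\pi\qquad\text{always.}\tag{A.6}$$
Indeed, Cauchy–Schwarz gives
$$[p,v]^2\le\frac{\|p\|_\Omega^2}K\big(\|v_1\|_B^2+\|v_2\|_{A^{-1}}^2\big),\qquad[e,v]^2\le2\pi\big(\|v_1\|^2/\gamma+\gamma\|v_2\|^2\big).$$
We have $\|v_1\|_A^2+\|v_2\|_{B^{-1}}^2\le1/K$. On $W\times W$, the two brackets are therefore at most $\chi_k/K$ and $\sqrt{\chi_k}/K$. In general both are at most $\chi/K$, because $\lambda_d(A)\le1/\gamma\le\lambda_1(B)$. The claims follow from $K\ge\max\{1,\sqrt{\chi_k}\}$.

Put $t=\beta^3$, $\rho=t^{-2}$ and
$$u^*=(p^*,c^*),\qquad c^*=q(p^*)+1+\rho.$$
Let $p_i^+=\mathrm{Res}(p_i)$, and let $\pi_i$ be the depth of $e_i=p_i^+-p_i$. The cut condition and monotonicity give
$$\begin{aligned}s_i(u^*)-s_i^0&\ge\rho+q(p^*)-q(p_i)-[p_i^+,p^*-p_i]\\&=\rho+q(p^*-p_i^+)-q(e_i)\ \ge\ \rho+\pi_i.\end{aligned}\tag{A.7}$$
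Thus $u^*$ is in the domain of $\Phi$, and the last term of $\Phi(u^*)$ is nonpositive.

Let $e_0=\mathrm{Res}(0)$ have depth $\pi_0$. From $q(p^*-e_0)\ge0$, $q(p^*)\le0$ and (A.6),
$$\pi_0+|q(p^*)|\le|[e_0,p^*]|\le\sqrt{2\chi\pi_0}\,\|p^*\|_\Omega.$$
Consequently,
$$|c^*|/\tau\le\|p^*\|_\Omega+1+\rho,\qquad\tau\le1+2\chi\|p^*\|_\Omega.\tag{A.8}$$

The next lemma converts path length into a determinant bound.

**Lemma 3.** For vectors $b_0=0,b_1,\dots,b_Q$ and any $t>0$,
$$\ln\det\Big(I+\sum_ib_ib_i^T\Big)\le2tQ+\frac1t\sum_i\|b_i-b_{i-1}\|.$$

*Proof.* Let $Y$ have rows $b_i^T$. Let $E$ be the $Q\times Q$ matrix with $1$ on the diagonal and $-1$ just below it. Then $\det E=1$, $E+E^T\succeq0$, and $U=EY$ has rows $(b_i-b_{i-1})^T$. The matrix $E_t=E+tI$ satisfies $E_tE_t^T\succeq EE^T+t^2I$. Hence
$$\begin{aligned}\det(I+YY^T)&=\det(EE^T+UU^T)\le\det(E_tE_t^T+UU^T)\\&\le(1+t)^{2Q}\det(I+UU^T/t^2).\end{aligned}$$
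Apply Hadamard's inequality and $\ln(1+x^2)\le x$ for $x\ge0$. ∎

**Lemma 4.** $\displaystyle\frac12\ln\frac{\det H(u^*)}{\det H_0}\le\frac{\beta^2}8(Q+R)+C(K+\|p^*\|_\Omega^2)$.

*Proof.* Choose an $H_0$-orthonormal basis that begins with a basis of $W\times W\times\{0\}$. In this basis $H(u^*)=I+X$. By Fischer's inequality, its determinant is at most the product of those of its two diagonal blocks.

For the first block, let $b_i$ and $b_i'$ represent the restrictions of $[p_i,\cdot]$ and $[e_i,\cdot]$. By (A.7), this block is at most
$$I+\frac2{\rho^2}\sum_ib_ib_i^T+2\sum_i\frac{b_i'b_i'^T}{(\rho+\pi_i)^2}.$$
By (A.5), the last term has trace at most $Q/\rho$. By (A.4) and (A.5), $\sum_i\|b_i-b_{i-1}\|\le Z$. Lemma 3 then bounds the log-determinant of the block by
$$2tQ+\frac{2Z}{\rho t}+\frac Q\rho\le3tZ.$$

The second block has order at most $k'=4k+1$. Put $Z'=Z+2+2\|p^*\|_\Omega$. By (A.4) and (A.6)–(A.8), each vector $\nu_i/s_i(u^*)$ has norm at most $\tau+\chi Z+\chi\le\chi Z'$ in this basis. Hence $1+\|X\|\le(\chi Z')^3$, and the log-determinant of the block is at most
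$$3k'\ln(\chi Z')\le3k'\ln(\chi k'/t)+3tZ'\le CK+3tZ'.$$
The last step uses $k\le\sqrt\chi$. Add the two bounds and use $3tZ\le12\beta^3(Q+R)\le\frac{\beta^2}8(Q+R)$. ∎

### A.4 Completing the Proof

Lemma 2 gives $\Phi(\bar u)\le\Phi(u^*)+1$. Combining this with (A.2), (A.8) and Lemma 4 yields
$$\tfrac{\beta^2}8(Q+R)+\beta^7\omega N\le\ell(u^*)+C(K+\|p^*\|_\Omega^2).\tag{A.9}$$
By (2.3) and (3.2), an advance during request $j$ adds to $\ell(u^*)$ the amount
$$\delta\Big(1+\rho+\tfrac14\|w_j-w(p^*)\|_G^2-\tfrac14\|r(\bar p)-r(p^*)\|_G^2\Big).$$
The weights $\delta$ of one request sum to at most $K/J$. The right side of (A.9) therefore stays bounded above during each request, so the request finishes. For this argument one may take $p^*=e_0$, which is always admissible.

The answer $r_j$ is the weighted mean of the vectors $r(\bar p)$. After $J$ requests, Jensen's inequality gives $\ell(u^*)\le K(1+\rho+\mathcal D)$. Finally, (A.3) and $1/\omega\le(K+J)/K$ give
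$$\frac I{K+J}\le C\Big(1+\frac{Q+R+\omega N}K\Big).$$
Dividing (A.9) by $K$ proves (4.1). ∎

## B. Proof of Lemma 1

After the substitution $x\mapsto M^{1/2}x$, we may assume $M=I$. Fix an epoch and let
$$\Psi(z)=(\Gamma+a)\phi(y(z)).$$
This function is convex, with $\nabla\Psi(z)=a(\nabla f(y(z))+g^*)$. It is $\Lambda$-smooth, because $La^2/\Gamma\le L\sigma a^2=\Lambda$. Write
$$y_l=y(z_{l-1}),\quad e_l=\tilde\nabla_l-\nabla f(y_l),\quad d_l=\|z_l-x^*\|^2,\quad m_l=m+l-1.$$

We have $a(x^*-z_{l-1})=a(x^*-y_l)+\Gamma(x-y_l)$. Convexity of $\phi$ and $\phi(x^*)=0$ therefore give
$$\Psi(z_{l-1})+\langle\nabla\Psi(z_{l-1}),x^*-z_{l-1}\rangle\le\Gamma\phi(x)-\Gamma D_f(x,y_l).$$
By smoothness of $\Psi$,
$$\begin{aligned}\Psi(z_l)+a\langle h_l-g^*,z_l-x^*\rangle\le{}&\Gamma\phi(x)-\Gamma D_f(x,y_l)+\tfrac\Lambda2\|z_l-z_{l-1}\|^2\\&+a\langle\tilde\nabla_l+h_l-e_l,\ z_l-x^*\rangle.\end{aligned}$$
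Equation (3.1) gives
$$\begin{aligned}a\langle\tilde\nabla_l+h_l,z_l-x^*\rangle={}&\tfrac12\big(d_0-d_l-\|z_l-z_0\|^2\big)\\&+\tfrac{m_l}2\big(d_{l-1}-d_l-\|z_l-z_{l-1}\|^2\big).\end{aligned}$$
The term $\langle e_l,z_{l-1}-x^*\rangle$ has mean zero. Since $m_l-\Lambda\ge m/2$, Young's inequality gives
$$-a\langle e_l,z_l-z_{l-1}\rangle-\tfrac{m_l-\Lambda}2\|z_l-z_{l-1}\|^2\le\frac{a^2}m\|e_l\|^2.$$

Let $\mathbb E_l$ denote expectation over the indices of step $l$, and recall that $mb\ge n$. In the general case, Assumption 1 gives
$$\frac{a^2}m\mathbb E_l\|e_l\|^2\le\frac{\Lambda^2}n\|z_{l-1}-z_0\|^2\le\tfrac12\|z_{l-1}-z_0\|^2.$$
This vanishes for $l=1$ and is otherwise cancelled by the negative term from step $l-1$. In the convex case, applying (2.1) to each $f_i$ gives
$$\frac{a^2}m\mathbb E_l\|e_l\|^2\le\frac{2La^2}nD_f(x,y_l)\le\Gamma D_f(x,y_l),$$
which is cancelled within step $l$.

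The distance terms sum to
$$\sum_{l=1}^m\tfrac12(d_0+m_ld_{l-1}-m_{l+1}d_l)=m(d_0-d_m).$$
Average over $l$ and use convexity of $\Psi$. The new point $x'$ satisfies
$$\mathbb E\Big[(\Gamma+a)\phi(x')+d_m+\frac am\sum_l\langle h_l-g^*,z_l-x^*\rangle\Big]\le\Gamma\phi(x)+d_0.$$
Now sum over the $T$ epochs. The final weight is $(1+C_0)/\sigma$, and the initial right side is $\phi(x_0)/\sigma+\|x_0-x^*\|^2\le3\phi(x_0)/\sigma$. ∎

## C. Proof of Theorem 2

**One stage.** Condition on the input $x_0$, and put
$$p^*=(x^*-x_0,\ g^*-g_0)/\alpha\in\mathcal G.$$
Monotonicity of $\nabla f$ gives $q(p^*)\le0$. Our parameters satisfy $G/J=\sigma M/C_0$ and $G^{-1}/J\preceq(LM)^{-1}/C_0$. With the inputs that Algorithm 2 passes to Procedure 1,
$$\Omega/K\preceq C_0^{-1}\operatorname{diag}\big(A+\sigma M,\ B^{-1}+(LM)^{-1}\big).$$
Assumption 1 and (2.1), used with both $B$ and $LM$, now give
$$\|p^*\|_\Omega^2/K\le8\phi(x_0)/\Delta.\tag{C.1}$$

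In block $j$, every pair $(z_l-x_0,h_l-g_0)/\alpha$ has $r$-coordinate $r_{j-1}$, and the $w$-coordinates average to $w_j$. The weights $a/m$ of a block sum to $\eta$. By (2.3) and Jensen's inequality,
$$\mathcal S\ge\frac{\alpha^2\eta}4\sum_{j=1}^J\Big(\|w_j-w(p^*)\|_G^2-\|r_{j-1}-r(p^*)\|_G^2\Big).$$
Since $\alpha^2\eta J=\Delta/\sigma$ and $r_0=0$, shifting the index yields
$$\frac{\sigma\mathcal S}\Delta\ge\mathcal D-\frac{\|r(p^*)\|_G^2}{4J}\ge\mathcal D-\frac{\|p^*\|_\Omega^2}{2K}.$$
Combine this with Theorem 1, Lemma 1 and (C.1). With $C_2=8C_1+7$,
$$\mathbb E\Big[C_0\phi(x_+)+c_1\Delta\Big(\frac QK+\frac I{K+J}\Big)\Big]\le C_2\big(\Delta+\phi(x_0)\big).$$
The constant $C_2$ does not depend on $C_0$, so we may fix $C_0=4C_2$. If $\mathbb E\phi(x_0)\le\Delta$, then
$$\mathbb E\phi(x_+)\le\Delta/2,\qquad\mathbb EQ=O(K),\qquad\mathbb EI=O(K+J).\tag{C.2}$$

**Accuracy.** At $x=\mathrm{PG}(x^0)$, the function $F$ has a subgradient of norm at most $2\lambda_1(B)\|x-x^0\|$. Since $F$ is $\lambda_d(A)$-strongly convex, the initial $\Delta$ is at least $F(x)-F^*\ge\phi(x)$. Thus (C.2) applies to every stage by induction.

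Taking $v=x^0$ in (2.2) shows that the initial $\Delta$ is at most $4\chi(F(x^0)-F^*)$. Taking $v=x^*$ shows that $F(\mathrm{PG}(x))-F^*\le\chi\phi(x)$ for every $x$. The chosen number of stages therefore gives the claimed accuracy.

**Costs.** A stage uses $n+T(n+2mb)=O(nT)$ component gradients. Here $T=O(1+n^{-1/4}\sqrt\kappa)$, or $T=O(1+\sqrt{\kappa/n})$ in the convex case. This proves item 1.

A stage makes $Q+1$ proximal calls, and
$$K=C_0\sqrt{\chi_k}+(k+1)\ln(eC_0^2\chi)=O\big(k\ln(e\chi)+\sqrt{\chi_k}\big).$$
For $k=0$ we used $\ln(e\chi)\le2\sqrt\chi$. This proves item 2.

The inverses and eigenvalues of the input matrices are computed once, in $O(d^3)$ operations. Each stage takes $Tm=O(\kappa)$ steps (3.1), at cost $O(d^2)$ each. Procedure 1 stores the vectors $H_0^{-1}\nu_i$ and the numbers $\nu_i^TH_0^{-1}\nu_j$. In the notation of Lemma 2,
$$\Pi=I-(I+YH_0^{-1}Y^T)^{-1},\qquad\nabla\tfrac12\ln\det H=-\sum_i\Pi_{ii}\,\nu_i/s_i.$$
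By the Woodbury identity, each rule application and each recentering step costs $O(d^2+Q^3)$. Markov's inequality, applied to the sum of $Q/K+I/(K+J)$ over all stages, proves item 3. ∎

## D. Proof of Theorem 3

We hide a random subspace. The conditioning step adapts the argument of Braverman et al. [21] for Wishart matrices. Write $\Pi_V$ for the orthogonal projector onto $V$.

Let $V$ be a uniform $(m+1)$-dimensional subspace of $\mathbb R^{2m+1}$. The compression of $\Pi_V$ to a fixed $m$-dimensional subspace has the matrix beta distribution with parameters $(\frac{m+1}2,\frac m2)$. By [22, Theorem 3.3.4], its eigenvalues have density proportional to
$$\prod_i(1-\mu_i)^{-1/2}\prod_{i<j}|\mu_i-\mu_j|\qquad\text{on }(0,1)^m.$$
Substituting $1-\mu_i=(1-t)(1-\mu_i')$ gives
$$\Pr[\mu_{\min}\le t]=F_m(t):=1-(1-t)^{m^2/2}.\tag{D.1}$$

**Lemma 5.** Let $k\ge3$, let $E_2\subset E$ have dimensions $k$ and $2k+1$, and let $v\in E_2$ be a unit vector. Let $V\subset E$ be uniform of dimension $k+1$. If an algorithm applies $\Pi_V$ at most $s\le k/2$ times and outputs $g\in V$, then for every $\zeta>0$,
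$$\Pr\big[\|\Pi_{E_2}g-v\|\le\zeta\big]\le4\zeta\sqrt k.$$

*Proof.* Fix the algorithm's random seed. By linearity, we may assume that it makes exactly $s$ queries, each a unit vector of $E$ orthogonal to all earlier queries and answers. Let $Y$ be the orthogonal complement in $E$ of all queries and answers.

Almost surely, each query reveals one new direction in $V$ and one in $E\cap V^\perp$. Rotations of $Y$ preserve the transcript. By induction, conditionally on the transcript, we have $V=V_0\oplus V'$, where $V_0$ is known and has dimension $s$. With $m=k-s$, the space $Y$ has dimension $2m+1$, and $V'\subset Y$ is uniform of dimension $m+1$.

Let $\mu$ be the minimum of $\|\Pi_Vu\|^2$ over unit vectors $u\in E_2$. Choose an $m$-dimensional subspace $E'\subset E_2\cap V_0^\perp$. On $E'$ we have $\Pi_V=\Pi_{V'}\Pi_Y$. If $\Pi_Y$ is not injective on $E'$, then $\mu=0$. Otherwise $\mu$ is at most the minimum of $\|\Pi_{V'}y\|^2$ over unit vectors $y\in\Pi_YE'$. In both cases, (D.1) gives
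$$\Pr[\mu\le t\mid\text{transcript}]\ge F_m(t).$$

Unconditionally, $\Pr[\mu\le t]=F_k(t)$. By rotation invariance within $E_2$, the minimizer $u$ is uniform up to sign and independent of $\mu$. In particular, $\Pr[|\langle v,u\rangle|\le z]\le z\sqrt k$ for every $z>0$.

Let $\mathcal E_R$ be the event that $\|\Pi_{E_2}g-v\|\le\zeta$ and $\|g\|\le R$. It is determined by the transcript. On $\mathcal E_R\cap\{\mu\le t\}$,
$$|\langle v,u\rangle|\le\zeta+|\langle g,\Pi_Vu\rangle|\le\zeta+R\sqrt t.$$
Therefore
$$\Pr[\mathcal E_R]\,F_m(t)\le(\zeta+R\sqrt t)\sqrt k\,F_k(t).$$
As $t\to0$, the ratio $F_k(t)/F_m(t)$ tends to $k^2/m^2\le4$. Letting $R\to\infty$ afterwards completes the proof. ∎

*Proof of Theorem 3.* We may assume $P\ge612$. Let $k=\lfloor P/102\rfloor$. Then $k\ge6$, $2k+1\le d$, and $\sqrt{\chi_{2k}}\ge P-2k\ge100k$.

**The Hessian.** Let $U$ be spanned by the $k$ bottom eigenvectors of $A$. Put
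$$S=(B-A)^{1/2},\qquad\Sigma=B-S\,\Pi_{SU}\,S.$$
Then $A\preceq\Sigma\preceq B$, the matrices $\Sigma$ and $A$ agree on $U$, and $B-\Sigma$ has rank at most $k$. Hence
$$\overline\lambda:=\lambda_{k+1}(\Sigma)\ge\lambda_{2k+1}(B),\qquad\underline\lambda:=\lambda_{d-k+1}(\Sigma)\le\lambda_{d-2k}(A).$$
It follows that $\overline\lambda/\underline\lambda\ge(100k)^2$. Also $\varepsilon\lambda_1(\Sigma)\le\lambda_d(A)\le\underline\lambda$.

**The instance.** Let $E_1$ and $E_2$ be spanned by the top $k+1$ and the bottom $k$ eigenvectors of $\Sigma$. Let $E=E_1\oplus E_2$, and take $v$ and $V$ as in Lemma 5. Define
$$f(x)=\tfrac12x^T\Sigma x-\langle v,x\rangle,\qquad\psi=\text{the indicator of }E\cap V^\perp.$$
For every step size, a proximal call applies $\Pi_E-\Pi_V$. Optimality gives $g^*=v-\Sigma x^*\in V$, and $F(x)-F^*=\frac12\|x-x^*\|_\Sigma^2$ for feasible $x$.

**The solution is small.** The intersection $V\cap(E_1\oplus\mathbb Rv)$ is a uniform plane in a space of dimension $k+2$. Let $v'$ be the projection of $v$ onto this plane. Then $\|v'\|^2\sim\mathrm{Beta}(1,k/2)$, so $\|v'\|^2\ge1/(5k)$ with probability at least $9/10$.

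The vector $g^\circ=v'/\|v'\|^2$ lies in $V$ and satisfies $\Pi_{E_2}g^\circ=v$. Hence
$$\|x^*\|_\Sigma^2=\langle v,x^*\rangle=-\langle\Pi_{E_1}g^\circ,x^*\rangle\le\|g^\circ\|\,\|x^*\|_\Sigma\,\overline\lambda^{-1/2}.$$
Thus $\|x^*\|_\Sigma^2\le5k/\overline\lambda$ with probability at least $9/10$.

**Reduction to Lemma 5.** Let $s=\lfloor k/2\rfloor$. If the algorithm returns $\hat x$ after fewer than $s$ calls, use one more call to compute $g=\Pi_V(v-\Sigma\hat x)$. Otherwise stop it and set $g=0$.

Suppose that it returns a successful $\hat x$ after fewer than $s$ calls, and that the preceding bound on $x^*$ holds. Then
$$\begin{aligned}\|\Pi_{E_2}g-v\|&\le\|\Sigma(\hat x-x^*)\|+\|\Pi_{E_2}\Sigma x^*\|\\&\le\Big(\sqrt{\varepsilon\lambda_1(\Sigma)}+\sqrt{\underline\lambda}\Big)\|x^*\|_\Sigma\le\frac{\sqrt5}{50\sqrt k}.\end{aligned}$$
By Lemma 5, success with fewer than $s$ calls has probability at most $\frac1{10}+\frac{4\sqrt5}{50}<\frac13$. The algorithm succeeds with probability at least $\frac23$, so it makes at least $s$ calls with probability at least $\frac13$.

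Its expected number of calls, averaged over $V$, is therefore at least $s/3\ge P/612-1$. The same bound holds for some fixed $V$. ∎
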